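\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\OP}{\mathcal{O}_P}

\title{\textnormal{A short proof of topological consistency for the phylogenetic adaptive LASSO}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Trees built from densely sampled sequences often contain \emph{polytomies} and \emph{sampled ancestors}, both of which correspond to branches of length zero.
Zhang, Dinh and Matsen proved that the multiple-step adaptive LASSO finds these branches, and bounded its rate of convergence.
Their proof uses the \L{}ojasiewicz inequality, uniform deviation bounds, and an induction that links the rate to the recovery of zeros.
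In this paper, we give a short, self-contained proof that needs none of these.
It rests on one deterministic error bound, obtained from the Hellinger distance and the four-point formula.
The argument also yields the rate $k^{-1/2}+\lambda_k$ for every reversible model, where $k$ is the sequence length and $\lambda_k$ the regularization parameter, and it covers the weight exponent $\gamma=1$ that was left open.
\end{abstract}

\maketitle

\section{Introduction}

When a virus or a lineage of B cells is sequenced densely, the sample may include a genotype together with its descendants, or several lineages that split from one genotype.
The first situation is called a \emph{sampled ancestor} and the second a \emph{polytomy}.
Each can be represented on a bifurcating tree by giving some branches length zero.
Detecting them is therefore a problem of variable selection, with the branch lengths as variables.

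Bayesian methods address this problem with priors that give positive mass to non-bifurcating trees \citep{lewis2005,gavryushkina2014}.
\citet{zhang2021} proposed a penalized likelihood alternative based on the adaptive LASSO.
Their main theorem says that, on a known topology and with suitable tuning, each adaptive step finds exactly the zero-length branches with probability tending to one.
It also gives a rate of convergence in terms of an exponent $\beta\ge2$, which comes from the \L{}ojasiewicz inequality.

In this paper, we prove that theorem in full (Theorem~\ref{theo:zdm}) by an elementary argument.
The probabilistic input consists of the law of large numbers and Markov's inequality, applied to the frequencies of site patterns.
The same argument gives a faster rate under weaker conditions on the tuning (Theorem~\ref{theo:main}).

The problem has three apparent difficulties: the log-likelihood is not concave, it can equal $-\infty$, and the true parameter may lie on the boundary.
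The first two are handled by the inequality $\log x\le 2(\sqrt{x}-1)$, which holds down to $x=0$ and bounds the log-likelihood globally in terms of a Hellinger distance.
That distance controls the branch lengths, because they can be read off from correlations between pairs of leaves.
The boundary is harmless because we only compare the estimate with the true tree and with trees in which one estimated branch has been shortened.

\section{Mathematical framework}

We work in the setting of \citet{zhang2021}.
Numbered references to that paper follow its arXiv version.

\subsection{Phylogenetic tree}

Fix a tree $\tau$ with $N\ge2$ labeled leaves and edge set $E$, and fix $g_0>0$.
The parameter is a vector of branch lengths $q\in\T=[0,g_0]^E$.
For leaves $i$ and $j$, let $d_{ij}(q)$ be the sum of $q_e$ along the path joining them, with $d_{ii}(q)=0$.

\subsection{Phylogenetic likelihood}

Let $Q$ be a rate matrix on a finite set of states $\Omega$, reversible with respect to a distribution $\pi$ and normalized to mean rate one, and put $P(t)=e^{Qt}$.
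We take $Q$ to be irreducible, so that $\pi$ is positive and all entries of $P(t)$ are positive for $t>0$.
This is only a convenience (Remark~\ref{rem:reducible}).

Let $\Psi=\Omega^N$ be the set of \emph{state assignments} to the leaves.
Direct the edges away from a vertex $\rho$.
The probability of $\psi\in\Psi$ is
\begin{equation}\label{eq:Pq}
P_q(\psi)=\sum_{a}\pi(a_\rho)\prod_{(u,v)\in E}P_{a_ua_v}(q_{uv}),
\end{equation}
where $a$ runs over the extensions of $\psi$ to all vertices.
By reversibility, the choice of $\rho$ does not matter.

\begin{Assumption}\label{assump:iden}
The map $q\mapsto P_q$ is injective on $\T$.
\end{Assumption}

\begin{Assumption}\label{assump:data}
The sites $\mathbf{Y}^{(1)},\mathbf{Y}^{(2)},\ldots$ are independent with law $p=P_{q^*}$, where $q^*\in\T$ and $d_{ij}(q^*)>0$ for all distinct leaves $i,j$.
\end{Assumption}

Both assumptions are in force throughout.
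Let $\hat p_k(\psi)$ be the fraction of the first $k$ sites that equal $\psi$.
With the convention $0\log0=0$, the log-likelihood $\ell_k$ of these sites is given by
\[
\frac1k\ell_k(q)=\sum_{\psi\in\Psi}\hat p_k(\psi)\log P_q(\psi)\in[-\infty,0].
\]

\subsection{Regularized estimators for phylogenetic inference}

For $\lambda>0$ and weights $w\in[0,\infty]^E$, consider the objective
\begin{equation}\label{eq:objective}
Z(q)=-\frac1k\ell_k(q)+\lambda\sum_{e\in E}w_eq_e,\qquad q\in\T,
\end{equation}
where $\infty\cdot0=0$.

\begin{Definition}[Multiple-step adaptive LASSO]
Fix $\gamma>0$ and positive numbers $\lambda_k^{[m]}$.
For $m\ge0$, the \emph{$m$-step estimator} $q^{k,[m]}$ is any minimizer of \eqref{eq:objective} with $\lambda=\lambda_k^{[m]}$ and weights
\[
w_{k,e}^{[0]}=1,\qquad w_{k,e}^{[m]}=\bigl(q_e^{k,[m-1]}\bigr)^{-\gamma}\quad(m\ge1).
\]
Step $0$ is the \emph{phylogenetic LASSO}, and step $1$ is the \emph{adaptive LASSO}.
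\end{Definition}

At each step the minimum is attained and finite.
Indeed, $Z$ is lower semicontinuous on the compact set $\T$, and it is finite at $(g_0,\ldots,g_0)$ when $m=0$ and at $q^{k,[m-1]}$ when $m\ge1$.
Our results hold for every choice of minimizers.

\begin{Definition}
Let $\mathcal{A}(q)=\{e:q_e=0\}$.
The $m$-step estimator is \emph{topologically consistent} if, for every $q^*$ allowed by Assumption~\ref{assump:data},
\[
\mathbb{P}\bigl(\mathcal{A}(q^{k,[m]})=\mathcal{A}(q^*)\bigr)\to1\qquad\text{as }k\to\infty.
\]
\end{Definition}

\subsection{Related work}

The only earlier proof of Theorem~\ref{theo:zdm} that we know is that of \citet{zhang2021}, which develops the methods of \citet{dinh2018}.
It confines the estimator to a region where the log-likelihood is bounded, applies the \L{}ojasiewicz inequality there, and uses two covering arguments.
It then runs an induction in which the rate at an adaptive step requires topological consistency at that step.
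We use none of its intermediate results.

Our tools are classical, and the contribution lies in combining them.

\begin{itemize}
\item Studying a multinomial maximum likelihood estimator through its cell probabilities, and then inverting the parametrization, goes back to \citet{rao1957} and \citet{birch1964}.
The use of $\log x\le2(\sqrt x-1)$ to reach the Hellinger distance is standard; see \citet{vandegeer2000}.

\item Eigenvectors of the substitution model were used to measure correlation along a tree by \citet{mossel2003}, and to estimate evolutionary distances by \citet{roch2010}.
The four-point formula for the length of an edge is a basic fact about tree metrics \citep{buneman1971}.

\item The adaptive LASSO is due to \citet{zou2006}, and its multiple-step form to \citet{buhlmann2008}.
We detect zeros by Zou's argument, which shows that a nonzero estimate would violate a first-order condition.
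Discarding the penalty outside the true support is a routine step in LASSO error bounds \citep{buhlmann2011}.
\end{itemize}

General asymptotic theory for penalized estimators with a parameter on the boundary was developed by \citet{wong2016} and \citet{yoshida2022}.
For the two-state symmetric model with short branches, \citet{clancy2025} study the likelihood landscape and obtain a $k^{-1/2}$ rate for unpenalized estimation of branch lengths.
We do not rely on these results.

\section{Theoretical properties of the phylogenetic adaptive LASSO}

We first bound the error of any minimizer of \eqref{eq:objective}, for any data set.
We then apply this bound at each step of the procedure.
The proofs are collected in the Appendix.

\subsection{Definitions and lemmas}

The following lemma allows us to divide by $p$.

\begin{Lemma}\label{lem:positive}
We have $p(\psi)>0$ for every $\psi\in\Psi$.
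\end{Lemma}

\begin{Definition}
With operations on vectors in $\mathbb{R}^\Psi$ taken coordinatewise, define the \emph{Hellinger distance} to the true law and the \emph{sampling error} by
\[
H(q)=\bigl\|\sqrt{P_q}-\sqrt p\,\bigr\|_2,\qquad
\varepsilon_k=\left\|\frac{\hat p_k-p}{\sqrt p}\right\|_2 .
\]
\end{Definition}

We write $X_k=\OP(r_k)$ if for every $\delta>0$ there is a $C$ such that $\mathbb{P}(|X_k|\le Cr_k)\ge1-\delta$ for all large $k$.
Since $k\hat p_k(\psi)$ is binomial, $\mathbb{E}[\varepsilon_k^2]=(|\Psi|-1)/k$.
The strong law of large numbers and Markov's inequality give
\begin{equation}\label{eq:noise}
\varepsilon_k\to0\ \text{ almost surely},\qquad \varepsilon_k=\OP(k^{-1/2}).
\end{equation}

\begin{Lemma}[Stability]\label{lem:stable}
There is a constant $\kappa=\kappa(\tau,Q,g_0)$ such that
\[
\|q-q^*\|_1\le\kappa H(q)\qquad\forall q\in\T.
\]
\end{Lemma}

\begin{Lemma}[Error bound]\label{lem:error}
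Let $W=\max\{w_e:q_e^*>0\}$.
Every minimizer $\hat q$ of \eqref{eq:objective} satisfies
\[
\|\hat q-q^*\|_1\le2\kappa\varepsilon_k+\kappa^2W\lambda .
\]
\end{Lemma}

The weights on the zero-length branches of $q^*$ do not enter this bound.
This is why the rate can be proved without first showing that those branches are recovered.
The bound is also deterministic, so the weights may depend on the data in any way.

\subsection{Convergence and topological consistency}

For positive sequences, $f_k\succ g_k$ means $f_k/g_k\to\infty$.

\begin{Theorem}\label{theo:main}
Suppose that $\lambda_k^{[m]}\to0$ for $0\le m\le M$, and put $r_k^{[m]}=k^{-1/2}+\lambda_k^{[m]}$.
\begin{itemize}
\item[(a)] For $0\le m\le M$, we have $q^{k,[m]}\to q^*$ almost surely, and
\[
\|q^{k,[m]}-q^*\|_1=\OP\bigl(r_k^{[m]}\bigr).
\]
\item[(b)] If $1\le m\le M$ and
\begin{equation}\label{eq:tuning}
\lambda_k^{[m]}\succ k^{-1/2}\bigl(r_k^{[m-1]}\bigr)^\gamma,
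\end{equation}
then the $m$-step estimator is topologically consistent.
\end{itemize}
\end{Theorem}

The main result of \citet[Theorem 3.13]{zhang2021} follows by comparing exponents.
There $\beta\ge2$ is a particular constant depending on the model.
We prove the statement for all $\beta\ge2$, so the definition of that constant is not needed.

\begin{Theorem}\label{theo:zdm}
Let $\beta\ge2$.
Suppose that
\[
\lambda_k^{[m]}\to0,\qquad\lambda_k^{[m]}\succ\left(\frac{\log k}{k^{2/\beta}}\right)^{\gamma/\beta}\qquad(0\le m\le M)
\]
and
\[
\lambda_k^{[m]}\succ\bigl(\lambda_k^{[m-1]}\bigr)^{\gamma/(\beta-1)}\qquad(1\le m\le M).
\]
\begin{itemize}
\item[(i)] For $1\le m\le M$, the $m$-step estimator is topologically consistent.
\item[(ii)] For $0\le m\le M$, we have $q^{k,[m]}\to q^*$ almost surely.
For each $\delta>0$ there is a $C^{[m]}(\delta)$ such that, for every $k\ge1$,
\[
\|q^{k,[m]}-q^*\|_2\le C^{[m]}(\delta)\left(\frac{\log k}{k^{2/\beta}}+\bigl(\lambda_k^{[m]}\bigr)^{\beta/(\beta-1)}\right)^{1/\beta}
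\]
with probability at least $1-\delta$.
\end{itemize}
\end{Theorem}

\begin{Remark}
Suppose that one sequence $\lambda_k\to0$ is used at every step.
For $\gamma\ge1$, condition \eqref{eq:tuning} reduces to $k^{(1+\gamma)/2}\lambda_k\to\infty$, which is the lower bound on the tuning that \citet{zou2006} requires in linear regression.
In particular, for $\gamma=1$ it suffices that $k\lambda_k\to\infty$.
\citet{zhang2021} use $\gamma=1$ in their experiments and, at the end of their Section 3, leave this case open.
For every $\gamma>0$, the choice $\lambda_k=k^{-1/2}$ gives both topological consistency and error $\OP(k^{-1/2})$.
\end{Remark}

\begin{Remark}
The Kullback--Leibler divergence dominates the squared Hellinger distance, so Lemma~\ref{lem:stable} gives
\[
\sum_\psi p(\psi)\log\frac{p(\psi)}{P_q(\psi)}\ge\kappa^{-2}\|q-q^*\|_2^2\qquad\forall q\in\T.
\]
Thus the exponent in Lemma 3.3 of \citet{zhang2021} can be taken to be $\beta=2$ for every reversible model.
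Their Remark 3.4 records this for group-based models, following \citet{dinh2018}.
\end{Remark}

\section{Conclusion}

The convergence of the phylogenetic adaptive LASSO follows from a single inequality, valid for all data and all weights.
Recovery of the zero-length branches then follows from one first-order condition.
This proves the theorem of \citet{zhang2021}, removes the logarithm and the exponent $\beta$ from its rate, and widens the range of admissible tuning parameters.

As in the original theorem, the topology is fixed and the estimators are global minimizers.
Our bounds depend exponentially on the size of the tree, through $\kappa$ and $|\Psi|$.
Sharp bounds for a growing number of leaves would need further ideas.

\section{Appendix}

\subsection{Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
The edges with $q_e^*=0$ partition the vertices into connected clusters.
By Assumption~\ref{assump:data}, each cluster contains at most one leaf, so $\psi$ has an extension that is constant on each cluster.
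The term of \eqref{eq:Pq} for this extension at $q=q^*$ is positive, since each of its factors has the form $\pi(x)$, $P_{xx}(0)=1$, or $P_{xy}(t)$ with $t>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The matrix $Q$ is nonzero, self-adjoint and negative semidefinite on $L^2(\pi)$.
Hence there are $\theta>0$ and $f:\Omega\to\mathbb{R}$ with $Qf=-\theta f$ and $\sum_x\pi(x)f(x)^2=1$.
Under $P_q$, the states at leaves $i$ and $j$ have joint law $\pi(x)P_{xy}(d_{ij}(q))$, so
\[
\sum_\psi P_q(\psi)f(\psi_i)f(\psi_j)=e^{-\theta d_{ij}(q)}.
\]
All path lengths are at most $D=g_0|E|$.
Subtracting the same identity at $q^*$ and using the mean value theorem, we get
\begin{equation}\label{eq:distances}
\theta e^{-\theta D}\,|d_{ij}(q)-d_{ij}(q^*)|\le\|f\|_\infty^2\|P_q-p\|_1\le2\|f\|_\infty^2H(q).
\end{equation}
The last step is Cauchy--Schwarz, applied to $P_q-p=(\sqrt{P_q}-\sqrt p)(\sqrt{P_q}+\sqrt p)$.

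By Assumption~\ref{assump:iden}, no vertex has degree two, since $P_q$ would depend on its two edges only through the sum of their lengths.
Given an edge $e=uv$, we can therefore choose leaves $i,i'$ reached from $u$ through two distinct edges other than $e$, or take $i=i'=u$ if $u$ is a leaf.
Choose $j,j'$ for $v$ in the same way.
Then, for every $q$,
\[
2q_e=d_{ij}(q)+d_{i'j'}(q)-d_{ii'}(q)-d_{jj'}(q).
\]
Applying \eqref{eq:distances} to the four terms and summing over $e$ proves the lemma with $\kappa=4|E|\,\|f\|_\infty^2\,e^{\theta D}/\theta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
We may assume $W<\infty$, so that $Z(\hat q)\le Z(q^*)<\infty$.
Put $h=H(\hat q)$ and $v=\sqrt{P_{\hat q}}-\sqrt p$.
Since $P_{\hat q}$ and $p$ both sum to one, $2\langle\sqrt p,v\rangle=-h^2$.
The inequality $\log x\le2(\sqrt x-1)$ and Cauchy--Schwarz give
\begin{align*}
\frac{\ell_k(\hat q)-\ell_k(q^*)}{k}
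&=\sum_\psi\hat p_k(\psi)\log\frac{P_{\hat q}(\psi)}{p(\psi)}
\le2\left\langle\frac{\hat p_k}{\sqrt p},v\right\rangle\\
&=-h^2+2\left\langle\frac{\hat p_k-p}{\sqrt p},v\right\rangle
\le-h^2+2\varepsilon_kh.
\end{align*}
Now use $Z(\hat q)\le Z(q^*)$.
The edges with $q_e^*=0$ contribute nothing to the penalty at $q^*$ and a nonnegative amount at $\hat q$.
Hence, by Lemma~\ref{lem:stable},
\[
h^2-2\varepsilon_kh\le\lambda\sum_{e:\,q_e^*>0}w_e(q_e^*-\hat q_e)\le\lambda W\|\hat q-q^*\|_1\le\lambda W\kappa h.
\]
Thus $h\le2\varepsilon_k+\kappa W\lambda$, and a second use of Lemma~\ref{lem:stable} finishes the proof.
\end{proof}

\subsection{Proofs of main theorems}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
(a) Let $W_k^{[m]}=\max\{w_{k,e}^{[m]}:q_e^*>0\}$.
If $W_k^{[m]}$ converges almost surely to a finite constant, then Lemma~\ref{lem:error} and \eqref{eq:noise} give both claims at step $m$.
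This applies to $m=0$, because $W_k^{[0]}=1$.
Once $q^{k,[m]}\to q^*$ almost surely, we have $W_k^{[m+1]}\to\max\{(q_e^*)^{-\gamma}:q_e^*>0\}$ almost surely.
So (a) follows by induction.

(b) Write $\hat q=q^{k,[m]}$, $\tilde q=q^{k,[m-1]}$ and $\lambda=\lambda_k^{[m]}$.
If $q_e^*>0$, then $\mathbb{P}(\hat q_e>0)\to1$ by (a).
As $E$ is finite, it remains to show that $\mathbb{P}(\hat q_e>0)\to0$ for each edge $e$ with $q_e^*=0$.

Formula \eqref{eq:Pq} defines smooth functions of $q$ on all of $\mathbb{R}^E$, whose sum over $\psi$ is one.
By Lemma~\ref{lem:positive}, the function
\[
s(\nu,q)=\sum_\psi\nu(\psi)\frac{\partial_eP_q(\psi)}{P_q(\psi)},\qquad\partial_e=\frac{\partial}{\partial q_e},
\]
is smooth, and hence Lipschitz, on a small ball $B$ around $(p,q^*)$ in $\mathbb{R}^\Psi\times\mathbb{R}^E$.
Moreover $s(p,q^*)=0$, since $\sum_\psi\partial_eP_q(\psi)=0$.
By (a) and \eqref{eq:noise}, we have $(\hat p_k,\hat q)\in B$ with probability tending to one, and on this event
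\[
\frac1k\partial_e\ell_k(\hat q)=s(\hat p_k,\hat q)=\OP\bigl(k^{-1/2}+\lambda\bigr).
\]

Suppose that $(\hat p_k,\hat q)\in B$ and $\hat q_e>0$.
Since $Z(\hat q)$ is finite, so is the weight $\tilde q_e^{-\gamma}$.
Shortening the edge $e$ slightly keeps us in $\T$ and cannot decrease $Z$, so $\partial_eZ(\hat q)\le0$.
This says that $\lambda\tilde q_e^{-\gamma}\le s(\hat p_k,\hat q)$, that is,
\begin{equation}\label{eq:kkt}
1\le\frac{\tilde q_e^{\gamma}\,s(\hat p_k,\hat q)}{\lambda}.
\end{equation}
But $\tilde q_e=|\tilde q_e-q_e^*|=\OP(r_k^{[m-1]})$ by (a).
The right side of \eqref{eq:kkt} is therefore
\[
\OP\left(\frac{k^{-1/2}\bigl(r_k^{[m-1]}\bigr)^\gamma}{\lambda_k^{[m]}}+\bigl(r_k^{[m-1]}\bigr)^\gamma\right).
\]
The first term tends to zero by \eqref{eq:tuning}, and the second because $r_k^{[m-1]}\to0$.
Hence the probability of \eqref{eq:kkt} tends to zero, and so does $\mathbb{P}(\hat q_e>0)$.
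\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:zdm}]
For large $k$ we have $\log k\ge1$ and $\lambda_k^{[m]}\le1$.
Since $2/\beta^2\le1/2$ and $1/(\beta-1)\le1$, it follows that
\begin{equation}\label{eq:compare}
r_k^{[m]}\le2\max\left\{\left(\frac{\log k}{k^{2/\beta}}\right)^{1/\beta},\ \bigl(\lambda_k^{[m]}\bigr)^{1/(\beta-1)}\right\}.
\end{equation}
By \eqref{eq:compare} at step $m-1$, the hypotheses give $\lambda_k^{[m]}\succ(r_k^{[m-1]})^\gamma$.
This implies \eqref{eq:tuning}, so (i) follows from Theorem~\ref{theo:main}(b).
Theorem~\ref{theo:main}(a), \eqref{eq:compare} and $\|\cdot\|_2\le\|\cdot\|_1$ give (ii) for all large $k$.
Since $\T$ is bounded, enlarging $C^{[m]}(\delta)$ covers the finitely many remaining $k$.
\end{proof}

\begin{Remark}\label{rem:reducible}
If $Q$ is reducible, delete the states with $\pi(x)=0$, which are never visited.
By reversibility, the other states split into closed irreducible classes.
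Let $\Psi$ consist of the assignments whose states all lie in one class, since the rest have probability zero for every $q$.
In the proof of Lemma~\ref{lem:positive}, choose the extension within the class of $\psi$.
The remaining arguments are unchanged.
\end{Remark}

\end{document}
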